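# The exact sample complexity of best arm identification in rare events with conservative reward bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Vijayan and Juneja (2023) study best arm identification when each arm pays a large reward with a tiny probability and upper bounds on the rewards are known. Their sample complexity guarantee holds as the error probability $\delta$ tends to zero. We keep $\delta$ fixed and let the known bounds exceed the actual rewards by a large factor $R$. In this regime we find the least expected number of samples on each instance, with its exact constant, uniformly in the rarity. It is the value of a water-filling problem, and it is strictly larger than the standard Kullback–Leibler lower bound. One algorithm attains it on all instances without knowing the rarities, while the Track and Stop algorithm of that paper misses it by an unbounded factor. We also find the second-order term, of relative size $R^{-1/2}$. With two arms, our algorithm is instance optimal up to and including this term. With three or more equally rare arms, no algorithm is.

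## 1 Introduction

An online advertiser comparing several advertisements sees no revenue from almost every impression, and a large revenue from a few. The advertiser seldom knows how large a single sale can be. Any cap that can be trusted is therefore conservative, often far above every sale that will occur. To discard an advertisement, it is then not enough to estimate its visible revenue. One must also show it often enough to rule out a very rare sale near the cap.

Bhattacharjee et al. (2023), henceforth BVJ, model such experiments as best arm identification (BAI) problems. Arm $i$ pays rewards of order $\gamma^{-\alpha_i}$ with probabilities of order $\gamma^{\alpha_i}$. They start from the lower bound $\log(1/(2.4\delta))/V^*(p)$ on the expected number of samples, where $V^*(p)$ is a max-min value. Their algorithm TS(A) nearly matches this bound as $\delta\to0$. In the application, however, $\delta$ is a moderate number such as $0.01$, and the extreme parameters are the rarity and the cap. We ask how far the lower bound and the algorithm can be improved at a fixed $\delta$.

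**Related literature:** The max-min bound, with the sharper numerator $(1-2\delta)\log\frac{1-\delta}{\delta}$, is due to Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Agrawal et al. (2020) treat nonparametric rewards, and Degenne and Serré (2026) study optimal rates in general models. The matching upper bounds in this line of work let $\delta\to0$. Poiani et al. (2025) give finite-confidence upper bounds for Track and Stop in exponential families. Ba et al. (2026) derive Poisson limits for the dynamics of bandit policies with rare successes.

At fixed $\delta$, instance-wise guarantees are known up to constant factors and iterated logarithms. See Chen et al. (2017), Aronow et al. (2026) and Yao et al. (2026) for Gaussian arms, and Lu et al. (2021) for bounded arms. For Gaussian arms, no algorithm is within a constant factor of the optimum on every instance (Farrell, 1964; Chen and Li, 2015). Exact optimality at fixed error is classical for two simple hypotheses (Wald and Wolfowitz, 1948). We know of no published result that gives the exact instance-wise constant of a nonparametric BAI problem at fixed $\delta$.

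Several of our tools are borrowed:

- Hiding a small mass at a large value goes back to Bahadur and Savage (1956). Glynn and Juneja (2015) used it for BAI.
- Guessing an answer and then verifying it follows Karnin (2016).
- Our tests are betting martingales (Waudby-Smith and Ramdas, 2024), suggested by the dual formulas of Honda and Takemura (2010).
- Spending the permitted error to shorten the expected duration appears in feedback coding (Polyanskiy et al., 2011).
- One of our lower bounds adapts the van Trees inequality (Gill and Levit, 1995).

**Contributions:** We prove a lower bound $\Phi$ for every $\delta<1/2$ (Theorem 1). We give one algorithm whose cost is $(1+o(1))\Phi$ as the slack $R$ in the reward bounds grows (Theorem 3). For two arms with gap $\Delta$, known bound $U_2$ on the worse arm and standard deviation $\sigma_1$ of the better arm, the least expected number of samples is
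$$
(1-\delta)\log\frac{1-\delta}{\delta}\left[\frac{U_2}{\Delta}+\sigma_1\sqrt{\frac{2U_2}{\Delta^3}}\right]\big(1+o(R^{-1/2})\big).
$$
For more arms, under a mild regularity condition, our algorithm has the best second term that any single algorithm can have (Theorems 2 and 3). An algorithm built for one instance can do strictly better (Theorem 4). This locates the order at which instance optimality fails.

Section 2 sets up the model. Section 3 gives the lower bounds and Section 4 the algorithms. Section 5 evaluates the constants, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Modelling Framework

There are $K\ge2$ arms. Arm $i$ has an unknown finitely supported distribution $p_i$ on $[0,U_i]$, where $U_i$ is known. Its mean is $\mu_i$ and its variance is $\sigma_i^2$. Put $U=\max_iU_i$.

An algorithm may randomize. It pulls arm $i$ a total of $N_i$ times, stops at $\tau=\sum_iN_i$, and returns an arm $\hat k$. Fix $\delta\in(0,1/2)$. The algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$.

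Define
$$T_\delta(p)=\inf\mathbb E_p[\tau],$$
where the infimum is over all $\delta$-correct algorithms, including those designed for $p$. In the analysis, arm 1 is the best arm of $p$ and $\Delta_i=\mu_1-\mu_i$.

### 2.1 The rare event setting with conservative bounds

As in BVJ, arm $i$ pays $a_{ij}\gamma^{-\alpha_i}$ with probability $p_{ij}\gamma^{\alpha_i}$, for $j$ in a nonempty finite set, and pays zero otherwise. The numbers $a_{ij},p_{ij},\alpha_i$ are positive. We take $\gamma\le1$ small enough that the probability of a zero reward is bounded below. Then $\mu_i=\sum_ja_{ij}p_{ij}$ and $\sigma_i^2\asymp\gamma^{-\alpha_i}$.

Write $A=\gamma^{-\alpha_{\max}}$. The known bounds are
$$U_i=R\,B_i\,\gamma^{-\beta_i},\qquad \alpha_i\le\beta_i\le\alpha_{\max},$$
and we assume that $\beta_i=\alpha_{\max}$ for at least one suboptimal arm. Thus $U\asymp RA$.

The choice $\beta_i=\alpha_i$ is the model of BVJ with constants $RB_i$. It meets our assumption unless the best arm is uniquely the rarest. The choice $\beta_i=\alpha_{\max}$, which gives all arms bounds of a common order, always meets it.

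The numbers $K,\delta,a_{ij},p_{ij},B_i$ are fixed, and the positive constants $c,C$ may depend on them. **Asymptotic notation refers to $R\to\infty$ and is uniform in $\gamma$.** So $\gamma$ may stay fixed or tend to zero at any speed. For example, $R=\gamma^{-0.1}$ describes an agent who overestimates the rarity indices by $0.1$. Our estimates remain uniform when the $p_{ij}$ change by factors $1+o(1)$.

## 3 The Lower Bound at Fixed Confidence

Suppose $U_i>\mu_1$ for $i\ge2$, and put
$$h_i=\log\frac{U_i-\mu_i}{U_i-\mu_1},\qquad \psi(q)=(1-q)\log\frac{1-q}{\delta}.$$
Our lower bound is
$$
\Phi(p)=\min\Big\{\sum_{i\ge2}\frac{\psi(q_i)}{h_i}\;:\;q_i\ge0,\ \sum_{i\ge2}q_i\le\delta\Big\}.\tag{1}
$$
The variable $q_i$ stands for the probability of wrongly returning arm $i$. Since $\psi$ is strictly convex and decreasing on $[0,\delta]$, the unique minimizer is
$$q_i^*=\big(1-\delta e^{\lambda h_i-1}\big)^+,$$
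with $\lambda$ chosen so that $\sum_{i\ge2}q_i^*=\delta$. We write $q_1^*=1-\delta$, and $L_i=\log\frac{1-q_i^*}{\delta}$ for $i\ge2$. In the setting of Section 2.1, $1/h_i=U_i/\Delta_i+O(1)$ and $\Phi\asymp RA$.

The next two results need no rarity assumption.

**Lemma 1.** *Every $\delta$-correct algorithm satisfies $\mathbb E_p[e^{-h_iN_i};\hat k\ne i]\le\delta$ for each $i\ge2$.*

*Proof.* Replace $p_i$ by the mixture that pays $U_i$ with probability $r$ and otherwise draws from $p_i$. If $r>1-e^{-h_i}=\Delta_i/(U_i-\mu_i)$, arm $i$ becomes the unique best arm. Each history keeps at least a fraction $(1-r)^{N_i}$ of its probability. Hence $\mathbb E_p[(1-r)^{N_i};\hat k\ne i]\le\delta$. Let $r$ decrease to $1-e^{-h_i}$. ∎

**Theorem 1.** *Every $\delta$-correct algorithm has $\mathbb E_p[\tau]\ge\Phi(p)$. More precisely, put $q_i=\mathbb P_p(\hat k=i)$, $Z_i=h_iN_i-L_i$ and $\ell(z)=e^{-z}-1+z\ge0$. Then*
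$$
\mathbb E_p[\tau]-\Phi(p)\ \ge\ \mathbb E_p[N_1]+D+\sum_{i\ge2}\frac{\mathbb E_p[\ell(Z_i);\hat k\ne i]}{h_i},\tag{2}
$$
*where $D=\sum_{i\ge2}(1+L_i)(q_i^*-q_i)/h_i\ge0$.*

*Proof.* We have the identity $h_iN_i=L_i+1-e^{L_i}e^{-h_iN_i}+\ell(Z_i)$. Integrate it over $\{\hat k\ne i\}$ and apply Lemma 1:
$$
\begin{aligned}
h_i\mathbb E_p[N_i]&\ge(1-q_i)(1+L_i)-(1-q_i^*)+\mathbb E_p[\ell(Z_i);\hat k\ne i]\\
&=\psi(q_i^*)+(1+L_i)(q_i^*-q_i)+\mathbb E_p[\ell(Z_i);\hat k\ne i].
\end{aligned}
$$
Dividing by $h_i$ and summing gives (2). By $\delta$-correctness, $(q_i)_{i\ge2}$ is feasible in (1). Since $\psi'(q_i^*)=-(1+L_i)$, the inequality $D\ge0$ is the first-order optimality condition for $q^*$. ∎

### 3.1 The second-order term

**Definition 1.** The instance is *regular* if there are a suboptimal arm $s$ and a constant $c_0>0$ such that, for all $i\notin\{1,s\}$,
$$
\frac{U_s}{\Delta_s}\Big(1+\log\frac{1-\delta}{\delta}\Big)\ge(1+c_0)\frac{U_i}{\Delta_i}\Big(1+\log\frac1\delta\Big).
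$$

Our constants may depend on $c_0$. Every two-armed instance is regular. At $\delta=0.01$, it suffices that the largest ratio $U_i/\Delta_i$ exceed the others by $0.2\%$. For a regular instance and large $R$, we have $q_s^*=\delta$ and $q_i^*=0$ for $i\notin\{1,s\}$.

Define
$$
S_j=\sum_{i\notin\{1,j\}}\frac{U_iL_i^2}{\Delta_i^3},\qquad \Psi(p)=\sigma_1\sum_{j=1}^Kq_j^*\sqrt{2S_j}.\tag{3}
$$
Then $\Psi\asymp\sigma_1\sqrt U$. This is of order $A\sqrt R$ when $\alpha_1=\alpha_{\max}$ or $\gamma$ is fixed.

Put $A_1=\gamma^{-\alpha_1}$. Let $p^\vartheta$ be the instance obtained by tilting the best arm:
$$p_1^\vartheta(y)=p_1(y)\,e^{\vartheta y/A_1-\kappa(\vartheta)},$$
where $\kappa$ is the normalizing function.

**Theorem 2.** *Let $p$ be regular. The following hold uniformly over $\delta$-correct algorithms.*

*(a) If $K=2$, then $\mathbb E_p[\tau]\ge\Phi(p)+(1-o(1))\Psi(p)$.*

*(b) For any $K$, let $\rho=R^{-1/8}$, and let $g(\vartheta)=\rho^{-1}\cos^2\big(\frac{\pi\vartheta}{2\rho}\big)$, a probability density on $[-\rho,\rho]$. Then*
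$$\int\big(\mathbb E_{p^\vartheta}[\tau]-\Phi(p^\vartheta)\big)g(\vartheta)\,d\vartheta\ \ge\ (1-o(1))\Psi(p).$$

*Proof.* See Appendix B. ∎

### 3.2 Discussion of Theorems 1 and 2

Inequality (2) explains the second term. An efficient algorithm must make $N_i$ close to $L_i/h_i$, which depends on $\mu_1$. So $N_i$ acts as an estimator of $\mu_1$, and its squared error is balanced against the pulls of arm 1. The ratio $\Psi/\Phi$ has order $R^{-1/2}\gamma^{(\alpha_{\max}-\alpha_1)/2}$. This is the power of $\gamma$ that BVJ find for the weight of the best arm in Case 1 of their Theorem 2.

To compare with the max-min bound, recall that
$$V^*(p)=\max_w\min_{i\ge2}\inf_{x\in[\mu_i,\mu_1]}\big\{w_1\mathcal K^L_{\inf}(p_1,x)+w_i\mathcal K^U_{\inf}(p_i,x)\big\}.$$
Here $w$ ranges over probability vectors. The two $\mathcal K_{\inf}$ terms are the least divergences to an admissible distribution with mean at most $x$ and at least $x$, respectively.

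Take the unnormalized weights $w_1=A\sqrt R$ and $w_i=U_i/\Delta_i$, and let $X_i\sim p_i$. By the dual formulas (BVJ, Lemma 2), the expression in braces is at least
$$
w_1\mathbb E\log\Big(1+\frac{X_1-x}{\Delta_iw_1}\Big)+w_i\mathbb E\log\Big(1-\frac{X_i-x}{U_i}\Big)=1-o(1).
$$
So $1/V^*\le(1+o(1))\sum_{i\ge2}1/h_i$, while $\Phi\ge\psi(\delta)\sum_{i\ge2}1/h_i$. Theorem 1 therefore improves even the sharper max-min bound by a factor of at least $\frac{1-\delta}{1-2\delta}-o(1)$.

The room for improvement in the algorithm is much larger. TS(A) stops only when its likelihood ratio statistic at time $t$ exceeds $\log\frac{K-1}{\delta}+5\log(t+1)+2$.

**Proposition 1.** *Every $\delta$-correct algorithm with the stopping and recommendation rules of TS(A) has $\mathbb E_p[\tau]\ge c\,\Phi(p)\log(RA)$ for large $R$.*

*Proof.* By the maximal inequality for averages of nonnegative i.i.d. variables, the sample mean of arm 1 ever exceeds $4\mu_1$ with probability at most $1/4$. So with probability at least $1/4$, it never does and the answer is arm 1.

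Take $b\ne1$ with $U_b\asymp RA$. On this event, the statistic at stopping is at most $\tau\,\mathcal K^U_{\inf}(\hat p_b,4\mu_1)$, where $\hat p_b$ is the empirical distribution. Mixing in a mass $4\mu_1/U_b$ at $U_b$ bounds this by $-\tau\log(1-4\mu_1/U_b)\le C\tau/(RA)$. It exceeds the threshold only if $\tau\ge cRA\log(RA)$. ∎

## 4 The Draw and Audit Algorithm

The algorithm, called DA, guesses the best arm from a short pilot. It draws its intended answer from the solution of (1). It then audits the remaining arms for hidden large rewards. Its only inputs are $\delta$ and $U_1,\dots,U_K$.

If anything goes wrong, it calls $\mathrm{Safe}(\varepsilon)$, a simple $\varepsilon$-correct procedure described in Appendix A. Every step uses fresh samples.

**Algorithm DA.**

1. **Scale.** Pull each arm until it gives a nonzero reward, but at most $\lceil U\rceil$ times. If some arm gives none, return $\mathrm{Safe}(\delta)$. Otherwise let $\hat A$ be the largest reward seen, and set
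$$\eta=\sqrt{\hat A/U},\qquad \epsilon=\eta^{1/32},\qquad\delta'=\delta(1-\eta^2/2).$$
From now on, to *abort* means to return $\mathrm{Safe}(\delta-\delta')$.

2. **Pilot.** Pull each arm $\lceil\hat A\eta^{-1/2}\rceil$ times. Abort if the largest sample mean is tied. Let $k$ be the arm attaining it, with sample mean $m$ and empirical variance $\hat\sigma^2$. Let $\hat\Delta_i$ be the empirical gaps.

3. **Draw.** Solve (1) with $k$ in place of arm 1, $\delta'$ in place of $\delta$, and $\hat\Delta_i/U_i$ in place of $h_i$. Call the solution $\hat q$, with $\hat q_k=1-\delta'$. Draw $J$ from $\hat q$. Let $I$ be the set of arms other than $k$ and $J$. If $I$ is empty, return $J$. Otherwise set
$$
\hat L_i=\log\frac{1-\hat q_i}{\delta'},\qquad\phi_i=\frac{\hat L_i}{\hat\Delta_i},\qquad\hat S=\sum_{i\in I}\frac{U_i\hat L_i^2}{\hat\Delta_i^3},\qquad\nu=\hat\sigma\sqrt{\hat S/2}+\epsilon\eta U.
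$$
Abort if $\nu\le\phi_im$ for some $i\in I$.

4. **Audit.** Start with $M_i=1$ for $i\in I$. Schedule pulls by independent Poisson clocks in an artificial time $t$.
   - Arm $k$ is pulled at rate $\nu(t)$, equal to $\nu$ for $t\le1-\epsilon^2$ and to $\nu+\eta U/\epsilon$ afterwards. A reward $X$ from it multiplies every $M_i$ by $1+\phi_i(X-m)/\nu(t)$.
   - Arm $i\in I$ is pulled at rate $\phi_iU_i$. A reward $X$ from it multiplies $M_i$ by $1-(X-m)/U_i$.
   - Once $M_i\ge e^{\hat L_i}$, arm $i$ is *cleared* and is no longer pulled.

   Return $J$ when all of $I$ is cleared. Abort if this has not happened after $\lceil U/\eta^2\rceil$ pulls.

The faster sampling of arm $k$ near $t=1$ makes the overshoot of $M_i$ negligible. It matters only for the second-order term.

### 4.1 $\delta$-correctness and sample complexity of DA

**Theorem 3.** *DA is $\delta$-correct for all bounds $U_1,\dots,U_K$. In the setting of Section 2.1,*
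$$\mathbb E_p[\tau]=(1+o(1))\Phi(p),\qquad\text{and hence}\qquad T_\delta(p)=(1+o(1))\Phi(p).$$
*If $p$ is regular, then $\mathbb E_p[\tau]\le\Phi(p)+\Psi(p)+o(A\sqrt R)$.*

*Proof.* See Appendix C. ∎

DA returns a wrong answer on purpose with probability close to $\delta$. One may instead always take $J=k$ and $\hat q_i=0$ for $i\ne k$. The same proof then gives the cost $(1+o(1))\log(1/\delta)\sum_{i\ge2}U_i/\Delta_i$. This is optimal among $\delta$-correct algorithms whose error on $p$ tends to zero, since Lemma 1 and Jensen's inequality give $\mathbb E_p[N_i]\ge\psi(q_i)/h_i$.

### 4.2 The benefit of knowing the instance

By Theorem 2(b), no algorithm improves on DA throughout a neighbourhood of $p$. An algorithm can still improve on it at $p$ itself.

**Theorem 4.** *If $p$ is regular and $\alpha_1=\alpha_{\max}$, then $T_\delta(p)\le\Phi(p)+\Psi_0(p)+o(A\sqrt R)$, where*
$$\Psi_0(p)=\sigma_1\Big(2\sum_{i\ge2}(1-q_i^*)^2\,\frac{U_iL_i^2}{\Delta_i^3}\Big)^{1/2}.$$

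*Proof.* See Appendix D. ∎

**Corollary 1.** *Let all arms have the same rarity index, and let $p$ be regular.*

*(a) If $K=2$, DA has $\mathbb E_p[\tau]=(1+o(R^{-1/2}))\,T_\delta(p)$.*

*(b) If $K\ge3$, DA has $\mathbb E_p[\tau]=(1+O(R^{-1/2}))\,T_\delta(p)$. This rate is best possible: for large $R$, every $\delta$-correct algorithm has $\mathbb E_{p^\vartheta}[\tau]\ge(1+cR^{-1/2})\,T_\delta(p^\vartheta)$ for some $|\vartheta|\le R^{-1/8}$.*

*Proof.* The claims about DA follow from Theorems 1, 2(a) and 3.

For the last claim, let $u_j$ be the vector with coordinates $\sigma_1L_i\sqrt{2U_i/\Delta_i^3}\,\mathbf 1\{i\ne j\}$, for $i\ge2$. In the Euclidean norm,
$$\Psi=(1-\delta)|u_1|+\delta|u_s|,\qquad\Psi_0=|(1-\delta)u_1+\delta u_s|.$$
Up to a common factor of order $A\sqrt R$, the vectors $u_1$ and $u_s$ are fixed. For $K\ge3$ they are linearly independent. Hence $\Psi-\Psi_0\ge cA\sqrt R$. Choose $\vartheta$ by Theorem 2(b) and apply Theorem 4 to $p^\vartheta$. ∎

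## 5 Numerical Illustration

The table evaluates the leading terms in units of $\sum_{i\ge2}U_i/\Delta_i$. The entries are values of the formulas above, not simulations. The last column assumes $U_2/\Delta_2=U_3/\Delta_3$.

| $\delta$ | Bound used by BVJ | Sharper max-min bound | Exact, two arms | Exact, three arms |
|---|---|---|---|---|
| 0.10 | 1.43 | 1.76 | 1.98 | 2.14 |
| 0.05 | 2.12 | 2.65 | 2.80 | 2.90 |
| 0.01 | 3.73 | 4.50 | 4.55 | 4.58 |

By Proposition 1, the corresponding entry for TS(A) tends to infinity.

## 6 Conclusion

With conservative reward bounds, rare event BAI has an explicit sample complexity at every fixed confidence level. The lower bound used by BVJ can be raised to $\Phi$, and the cost of their algorithm can be lowered to $(1+o(1))\Phi$. Instance optimality extends to the second term for two arms, and fails there for three or more equally rare arms.

We have not determined the exact constant for bounded $R$. Nor have we found the second term of $T_\delta(p)$ itself for $K\ge3$, where Theorem 4 gives only an upper bound.

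## A Auxiliary facts

**Two inequalities.** By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $a$ with probability at most $1/a$.

Let $\bar Y$ be the average of $n$ i.i.d. variables in $[0,CA]$ with mean at most $C$. Each variable has variance $O(A)$, so Bernstein's inequality gives
$$\mathbb P(|\bar Y-\mathbb E\bar Y|>t)\le2e^{-cnt^2/A}\qquad(0<t\le1).\tag{4}$$

**The procedure $\mathrm{Safe}(\varepsilon)$.** Pull every arm once per round. For each ordered pair $(j,i)$ and each integer $l\ge1$, form the running product of the factors $1+2^{-l}(X_j-X_i)/U$. Say that $j$ has beaten $i$ once this product reaches $K2^l/\varepsilon$ for some $l$. Stop when some arm has beaten all the others, and return it.

If $i$ is the best arm, these products are nonnegative supermartingales. So the best arm is ever beaten with probability at most $\varepsilon$. If $j$ is the unique best arm, the logarithm of the product has positive drift for large $l$. So the procedure stops almost surely, and it is $\varepsilon$-correct.

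In the setting of Section 2.1, take $j=1$ and $l=1$. The logarithm has increments at most 1 and drift at least $\Delta_i/(2U)-O(A/U^2)\ge c/U$. By Wald's identity, for $\varepsilon\le1/2$ the expected number of pulls is
$$O\big(RA\log(1/\varepsilon)\big).\tag{5}$$

## B Proof of Theorem 2

Write $\mu_1(\vartheta)$ and $h_i(\vartheta)$ for the quantities attached to $p^\vartheta$. Put $v=\sigma_1^2/A_1\asymp1$.

Since $y/A_1$ is bounded on the support of $p_1$, the density of $p_1^\vartheta$ with respect to $p_1$ is $1+O(\vartheta)$. Its variance is therefore $(1+O(\vartheta))\sigma_1^2$. As $\vartheta\to0$ and $R\to\infty$, this gives
$$
\mu_1'(\vartheta)\sim v,\qquad\kappa''(\vartheta)\sim\frac v{A_1},\qquad\frac{h_i'(\vartheta)}{h_i(\vartheta)}\sim\frac v{\Delta_i},\qquad KL(p_1,p_1^\vartheta)\sim\frac{(\mu_1(\vartheta)-\mu_1)^2}{2\sigma_1^2}.\tag{6}
$$
In both parts we may assume that the expected cost is finite.

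### B.1 Part (a)

By (6) and continuity, there is $\vartheta<0$ with $KL(p_1,p_1^\vartheta)=h_2(\vartheta)$ and
$$\theta:=\mu_1-\mu_1(\vartheta)\sim\sigma_1\sqrt{2\Delta_2/U_2}=O(R^{-1/2}).$$
Write $h=h_2(\vartheta)$. Arm 1 is still the best arm of $p^\vartheta$.

Let $G=e^{L_2-hN_2}$ on $\{\hat k=1\}$, and $G=1$ on $\{\hat k=2\}$. Lemma 1 and $\delta$-correctness, both applied at $p^\vartheta$, give
$$\mathbb E_{p^\vartheta}[G]\le e^{L_2}\delta+\delta=1.$$

The divergence between the laws of the whole run under $p$ and $p^\vartheta$ is $\mathbb E_p[N_1]\,KL(p_1,p_1^\vartheta)=h\,\mathbb E_p[N_1]$. The Donsker–Varadhan inequality therefore gives
$$h\,\mathbb E_p[N_1]\ge\mathbb E_p[\log G]-\log\mathbb E_{p^\vartheta}[G]\ge(1-\delta)L_2-h\,\mathbb E_p[N_2].$$
Thus $\mathbb E_p[\tau]\ge\psi(\delta)/h$.

The function $x\mapsto\log\frac{U_2-\mu_2}{U_2-x}$ is convex and vanishes at $\mu_2$. Hence $h\le h_2(1-\theta/\Delta_2)$, and
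$$\mathbb E_p[\tau]\ge\Phi\,(1+\theta/\Delta_2)=\Phi+(1+o(1))\Psi.\qquad∎$$

### B.2 Part (b)

Draw $\vartheta$ from $g$ and run the algorithm on $p^\vartheta$. Let $\mathbb P$ and $\mathbb E$ refer to this joint law, and let $\mathcal E$ be the integral in the statement. We may assume $\mathcal E\le\Psi=O(UR^{-1/2})$.

By regularity, $q^*$ and the $L_i$ do not depend on $\vartheta\in[-\rho,\rho]$. Put $Z_i=h_i(\vartheta)N_i-L_i$, and let $\bar Z_i$ be $Z_i$ clipped to $[-\rho,\rho]$. Then $\ell(Z_i)\ge\ell(\bar Z_i)\ge(1-o(1))\bar Z_i^2/2$.

Call an arm $i\ge2$ *large* if $U_i\ge\rho U$. Removing the other arms from the sums $S_j$ changes them by $o(U)$, and changes $\Psi$ by $o(\Psi)$.

**Step 1: Consequences of a small excess.** At each $\vartheta$, we have $\sum_{i\notin\{1,s\}}q_i\le\delta-q_s$. Regularity then gives $D\ge cU(\delta-q_s)$. Averaging (2) shows that $\mathbb P(\hat k=s)\ge\delta-o(1)$. Also $\mathbb P(\hat k=1)\ge1-\delta$.

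For a large arm $i$, (2) also gives
$$\mathbb P(|Z_i|\ge\rho,\ \hat k\ne i)=O\Big(\frac{\Psi}{U_i\rho^2}\Big)=O(R^{-1/8}).$$
So for $j\in\{1,s\}$ and every large arm $i\ne j$,
$$\mathbb P(|Z_i|<\rho,\ \hat k=j)\ge q_j^*-o(1).\tag{7}$$

**Step 2: Two integrations by parts.** Let $\Sigma$ be the total reward observed from arm 1. With respect to Lebesgue measure times the law of the run under $p$, the joint density is
$$f=g(\vartheta)\exp\big(\vartheta\Sigma/A_1-N_1\kappa(\vartheta)\big).$$
Put $H=\partial_\vartheta\log f$. For each fixed run, both $f$ and $\partial_\vartheta f$ vanish at $\pm\rho$. Hence $\int H^2f\,d\vartheta=-\int(\partial_\vartheta H)f\,d\vartheta$.

The function $(-\log g)''$ is positive and has integral $\pi^2/\rho^2$ against $g$. By (6),
$$
\mathbb E[H^2;\hat k=j]\le(1+o(1))\frac v{A_1}\,n_j,\qquad n_j:=\mathbb E[N_1;\hat k=j]+\frac{\pi^2A_1}{v\rho^2}.\tag{8}
$$
The last term in $n_j$ is $O(A_1R^{1/4})=o(\Psi)$.

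Next, $\partial_\vartheta\bar Z_i=\mathbf 1\{|Z_i|<\rho\}(L_i+Z_i)h_i'/h_i$ for almost every $\vartheta$. A second integration by parts, with (6) and (7), gives
$$-\mathbb E[\bar Z_iH;\hat k=j]=\mathbb E[\partial_\vartheta\bar Z_i;\hat k=j]\ge(1-o(1))\frac{q_j^*L_iv}{\Delta_i}.$$
By the Cauchy–Schwarz inequality and (8),
$$\mathbb E[\bar Z_i^2;\hat k=j]\ge(1-o(1))\frac{(q_j^*)^2L_i^2\sigma_1^2}{\Delta_i^2\,n_j}.$$

**Step 3: Summing the costs.** Insert this bound into the average of (2). With $S_j$ restricted to large arms,
$$
\mathcal E\ge(1-o(1))\sum_{j\in\{1,s\}}\Big(n_j+\frac{(q_j^*)^2\sigma_1^2S_j}{2n_j}\Big)-o(\Psi).
$$
Each summand is at least $q_j^*\sigma_1\sqrt{2S_j}$. Hence $\mathcal E\ge(1-o(1))\Psi$. ∎

## C Proof of Theorem 3

### C.1 $\delta$-correctness

Consider any instance with a unique best arm $b$. Every step has a cap on its pulls, and Safe stops almost surely, so DA stops almost surely. If Step 1 calls $\mathrm{Safe}(\delta)$, the conditional error is at most $\delta$.

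Otherwise, condition on Steps 1 and 2. Aborts contribute at most $\delta-\delta'$ to the error. It remains to show that $J$ is returned wrongly with probability at most $\delta'$.

If $b=k$, this requires $J\ne k$, which has probability $\delta'$.

If $b\ne k$, it requires that $J\ne b$ and that $b$ is cleared. Given such a $J$, the process $M_b$ is nonnegative. Until it is stopped, its expected relative rate of change is
$$\phi_b(\mu_k-m)-\phi_b(\mu_b-m)\le0.$$
So it is a supermartingale. By Ville's inequality, the probability in question is at most $(1-\hat q_b)e^{-\hat L_b}=\delta'$.

### C.2 Sample complexity

**Step 1: The scale and the pilot.** The first step of DA costs $O(A)$ pulls in expectation. It calls Safe with probability $O(e^{-cR})$, which is negligible by (5). Otherwise $\hat A\asymp A$, so
$$\eta\asymp R^{-1/2},\qquad\eta U\asymp A\sqrt R.$$
Condition on $\hat A$. The pilot costs $O(AR^{1/4})=o(\eta U)$.

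Let $\mathcal G$ be the event that, for every arm, the pilot averages of $X$ and $X^2/A$ are within $\epsilon^4$ of their means. By (4), $\mathbb P(\mathcal G^c)=O(e^{-cR^{1/8}})$. By the cap and (5), the remaining expected cost after any pilot is $O(AR^2)$. So $\mathcal G^c$ contributes $o(A)$.

From now on, condition on a pilot in $\mathcal G$ and on $J$, with $I$ nonempty. Then $k=1$ and $\phi_i\asymp1$. Moreover
$$m=\mu_1+O(\epsilon^4),\qquad\hat\Delta_i=\Delta_i+O(\epsilon^4),\qquad\hat\sigma=\sigma_1+O(\epsilon^2\sqrt A).$$
Since $\hat S=O(U)$, we obtain
$$\nu=\sigma_1\sqrt{\hat S/2}+(1+o(1))\,\epsilon\eta U=O(\eta U).\tag{9}$$
In particular $\nu\to\infty$, and the audit is reached. We first analyse it without its cap.

**Step 2: Drift and overshoot.** Let $W_i=\log M_i$, and let $T_i$ be the time at which arm $i$ is cleared.

Jumps of $W_i$ caused by arm $i$ have size $O(\eta^2)$. Jumps caused by arm 1 have size $O(A/\nu(t))$. This is $O(\eta/\epsilon)$ up to time $1-\epsilon^2$, and $O(\epsilon\eta)$ afterwards. The variance of $W_i$ per unit time is $O(A/\nu+\eta^2)=O(\eta/\epsilon)$.

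The drift of $W_i$ before $T_i$ is
$$
\nu(t)\,\mathbb E\log\Big(1+\frac{\phi_i(X_1-m)}{\nu(t)}\Big)+\phi_iU_i\,\mathbb E\log\Big(1-\frac{X_i-m}{U_i}\Big).
$$
It is at most $\phi_i\Delta_i=\hat L_i(1+O(\epsilon^4))$. Expand both logarithms to second order, and use $\mathbb E(X_i-m)^2/U_i=O(\eta^2)$. This shows that the drift is at least
$$d_i=\phi_i\Delta_i-\frac{\phi_i^2\sigma_1^2}{2\nu}-o(\eta).$$

To have $T_i\le1-\epsilon^2$, the martingale part of $W_i$ must reach $c\epsilon^2$ by that time. Kolmogorov's inequality gives
$$\mathbb P(T_i\le1-\epsilon^2)=O(\eta/\epsilon^5)=o(\epsilon^2).$$
The expected overshoot of $W_i$ above $\hat L_i$ is therefore at most $o(\epsilon^2)\,O(\eta/\epsilon)+O(\epsilon\eta)=o(\eta)$. Optional stopping at $T_i\wedge t$, with $t\to\infty$, yields
$$\mathbb E[T_i]\le\frac{\hat L_i+o(\eta)}{d_i}=1+O(\epsilon^4).\tag{10}$$
It follows that
$$\mathbb E(T_i-1+\epsilon^2)^+\le\mathbb E[T_i]-1+\epsilon^2+\mathbb P(T_i\le1-\epsilon^2)=O(\epsilon^2).$$

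**Step 3: Counting the pulls.** The expected number of pulls of arm 1 in the audit is at most
$$\nu+(\nu+\eta U/\epsilon)\,O(\epsilon^2)=\nu+o(\eta U).$$
By (10), the expected number of pulls of arm $i\in I$ is
$$\phi_iU_i\,\mathbb E[T_i]\le\frac{U_i\hat L_i}{\Delta_i}+\frac{\sigma_1^2}{2\nu}\cdot\frac{U_i\hat L_i^2}{\hat\Delta_i^3}+o(\eta U).$$
Summing and using (9), the audit costs at most
$$\sum_{i\in I}\frac{U_i\hat L_i}{\Delta_i}+\sigma_1\sqrt{2\hat S}+o(\eta U).\tag{11}$$

This is $O(U)$. By Markov's inequality, the cap is reached with probability $O(\eta^2)$. By (5), the resulting abort adds $O(A\log R)=o(\eta U)$ to the expected cost.

Finally, average (11) over $J$, taking $\hat S=0$ when $I$ is empty. The first term becomes
$$\sum_{i\ge2}\frac{U_i}{\Delta_i}(1-\hat q_i)\hat L_i.$$
This is $(1+o(1))\Phi$, because $\hat q$ solves (1) with the coefficients and $\delta$ changed by factors $1+o(1)$. The other terms are $O(A\sqrt R)=o(\Phi)$. Together with Theorem 1, this proves the first-order claim.

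If $p$ is regular, then for large $R$ we have exactly $\hat q_s=\delta'$ and $\hat q_i=0$ for $i\notin\{1,s\}$. Since $\delta'=\delta+O(1/R)$, the first term is $\Phi+O(A)$. The second term of (11) averages to $(1+o(1))\Psi$. ∎

## D Proof of Theorem 4

The algorithm below estimates $\mu_1$ accurately only when it intends to return arm 1. It compensates by reacting more strongly to that estimate.

### D.1 The algorithm

Fix a small constant $\zeta>0$. Put $\eta=R^{-1/2}$, $r=R^{-1/16}$ and $\delta'=\delta(1-1/R)$. In this appendix, $q_1=1-\delta'$, $q_s=\delta'$, and $q_i=0$ for the other arms. For $i\ge2$, set
$$L_i'=\log\frac{1-q_i}{\delta'},\qquad\phi_i=\frac{L_i'}{\Delta_i},\qquad b_i=\frac{(1-q_i)\phi_i}{q_1},\qquad C_i=\frac{b_i}{\Delta_i}+\frac{b_i^2}{2}+3.$$
Let $\nu$ be the least even integer above $\sigma_1\big(\sum_{i\ge2}U_ib_i^2/(2\Delta_i)\big)^{1/2}$. Then $\nu\asymp A\sqrt R$.

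All these numbers, as well as $\mu_1$, refer to the fixed instance $p$. Every reward from arm 1 is truncated at the largest support point of $p_1$, which is $O(A)$. To abort means to return $\mathrm{Safe}(\delta-\delta')$.

1. Pull arm 1 a total of $\lceil AR^{1/4}\rceil$ times. Abort unless the averages of $X$ and $X^2/A$ are within $r$ of their means under $p_1$.

2. Draw $J$ from $q$. If $J=s$, put $\xi_i=0$ for all $i$. If $J=1$, pull arm 1 another $\nu$ times, and let $\mu_1+y$ and $\mu_1+y'$ be the averages of the two halves. Abort if $\max(|y|,|y'|)>r$. Otherwise put
$$\xi_i=-b_i\frac{y+y'}2+\frac{b_i^2\sigma_1^2}{2\nu}+C_i\,yy'+\zeta\eta.$$

3. For each $i\notin\{1,J\}$, pull arm $i$ until the product of the factors $1-(X-\mu_1)/U_i$ reaches $e^{L_i'+\xi_i}$. The arm *passes* if this first happens after $N$ pulls with
$$\Big|\frac N{U_i}-\frac{L_i'+\xi_i}{\Delta_i}\Big|\le R^{-1/3}.$$
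Abort as soon as some arm cannot pass. If all pass, return $J$.

### D.2 $\delta$-correctness for large $R$

Consider an arbitrary instance. As in Appendix C.1, it suffices to bound by $\delta'$ the probability of wrongly returning $J$. This is immediate if arm 1 is best, so suppose the best arm is $i\ne1$.

Let the truncated rewards of arm 1 have mean $\mu_1+z$ and variance $\tilde\sigma^2$. Suppose that the mean of $X$ or of $X^2/A$ differs from its value under $p_1$ by more than $2r$. Then Step 1 is survived with probability $o(1)$, by (4). (A mean that is too large for (4) can first be reduced by scaling the variables down.)

We may therefore assume that $|z|\le2r$ and $\tilde\sigma^2=(1+o(1))\sigma_1^2$. The estimates below are uniform over such instances.

Arm $i$ has mean at least $\mu_1+z$. So its product after $N$ pulls, multiplied by $e^{Nz/U_i}$, is a nonnegative supermartingale. By Ville's inequality, given $\xi_i$, arm $i$ passes with probability at most
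$$\exp\big(-(L_i'+\xi_i)(1+z/\Delta_i)+|z|R^{-1/3}\big).$$
Put $\omega=\xi_i(1+z/\Delta_i)$. Let $Q$ be the expectation, given $J=1$, of $e^{-\omega}$ on the event that Step 2 does not abort. Since $|z|R^{-1/3}\le z^2+R^{-2/3}$, the probability of wrongly returning $J$ is at most
$$e^{-L_i'-\phi_iz+z^2+R^{-2/3}}\,\big[(1-q_i)+q_1(Q-1)\big].\tag{12}$$

The variables $y,y'$ are independent, with mean $z$ and variance $2\tilde\sigma^2/\nu=O(\eta)$. Define $\xi_i$ by its formula whether or not Step 2 aborts. Then
$$
\mathbb E[\xi_i]=-b_iz+\frac{b_i^2\sigma_1^2}{2\nu}+C_iz^2+\zeta\eta,\qquad
\mathbb E[\xi_i^2]=b_i^2\Big(z^2+\frac{\sigma_1^2}{\nu}\Big)+o(z^2+\eta).
$$
When Step 2 does not abort, $\omega=o(1)$, so $e^{-\omega}\le1-\omega+(\tfrac12+o(1))\omega^2$. This quadratic is positive for every real $\omega$, so we may take its unrestricted expectation. The terms in $\sigma_1^2/\nu$ cancel, and the choice of $C_i$ gives
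$$Q\le1+b_iz-3z^2-\zeta\eta+o(z^2+\eta)\le1+b_iz-2z^2-\zeta\eta/2.$$

Now use $q_1b_i=(1-q_i)\phi_i$ and $q_1\ge1/2$. The bracket in (12) is at most $(1-q_i)\exp(\phi_iz-z^2-\zeta\eta/4)$. Since $R^{-2/3}=o(\eta)$, expression (12) is at most $(1-q_i)e^{-L_i'}=\delta'$ for large $R$.

### D.3 Sample complexity on $p$

Under $p$ the truncation has no effect, and $z=0$. By (4), Steps 1 and 2 abort with probability $O(e^{-cR^{1/8}})$.

In Step 3, the logarithm of the product is a random walk with mean step $(1+O(1/R))\Delta_i/U_i$. Its steps have size $O(1/R)$, and its variance over $O(U_i)$ steps is $O(1/R)$. Failing to pass requires a deviation of order $R^{-1/3}$. By the maximal form of Bernstein's inequality, this has probability $O(e^{-cR^{1/3}})$.

By (5), all aborts together contribute $o(A)$ to the expected cost. By the Cauchy–Schwarz inequality, excluding the aborts of Step 2 changes $U_i\mathbb E[\xi_i]$ by $o(A)$.

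By Wald's identity, given $\xi_i$, arm $i$ costs at most $(L_i'+\xi_i)U_i/\Delta_i+O(A)$ in Step 3. Therefore
$$
\begin{aligned}
\mathbb E_p[\tau]&\le\sum_{i\ge2}\frac{U_i}{\Delta_i}(1-q_i)L_i'+q_1\Big(\nu+\frac{\sigma_1^2}{2\nu}\sum_{i\ge2}\frac{U_ib_i^2}{\Delta_i}\Big)+C\zeta A\sqrt R+O(AR^{1/4})\\
&=\Phi+\Psi_0+C\zeta A\sqrt R+O(AR^{1/4}),
\end{aligned}
$$
where $C$ does not depend on $\zeta$. Since $\zeta>0$ was arbitrary, the theorem follows. ∎
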